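\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{\Gamma_{\mathrm{lin}}}
\newcommand{\Gs}{\Gamma_{\mathrm{sm}}}

\title{Exact Entrywise Error in Graphon Learning,\\ with and without Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Ma, Leng and Wu proved that all connection probabilities of a dense graphon of fixed rank can be estimated with error $O_p(\sqrt{\log n/n})$, provided the eigenvalues have distinct moduli and the eigenfunctions have nonzero means. We find the smallest achievable error, including its constant, and show that smoothness can replace low rank. At edge density $\rho\gg\log n/n$ the error is $(\Gamma+o_p(1))\sqrt{2\rho\log n/n}$, where $\Gamma$ is given by a Fisher information formula. For every graphon of finite rank we obtain the exact local minimax constant. For smooth nondegenerate graphons of any rank, including infinite rank, a polynomial-time estimator matches the best estimator that is told the graphon. At rank $r$, its error can be smaller than that of subgraph-count and spectral estimators by a factor of order $\sqrt r$.
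\end{abstract}

\section{Introduction}

A network is usually observed only once, and conclusions about its links rest on estimates of the probabilities $p_{ij}$ with which they were formed. In the graphon model, node $i$ carries a latent uniform variable $U_i$, and $p_{ij}$ is proportional to $f(U_i,U_j)$ for a symmetric function $f$. Much of the theory controls the squared error averaged over pairs \cite{GLZ}. A guarantee for every pair requires control of the maximum error.

Fan, Ma, Leng and Wu \cite[Theorem 3.6]{FMLW} give such a guarantee for dense graphs. They assume that $f$ has fixed rank $r$, that $|\lambda_1|>\dots>|\lambda_r|>0$, and that the eigenfunctions are bounded and have nonzero integrals. From counts of paths and cycles they build an estimator with $\max_{i\ne j}|\hat p_{ij}-p_{ij}|=O_p(\sqrt{\log n/n})$. They leave open the questions of optimality in sparse graphs and of more accurate statistics.

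\textbf{Contributions.} We strengthen this theorem in three ways. The first two hold whenever the average degree grows faster than $\log n$.

First, for every graphon of finite rank, with no further condition, we determine the exact local minimax constant $\Gl$ of the maximum error (Theorem~\ref{th:lin}).

Second, we remove the rank assumption. If $f$ is smooth and nondegenerate on a latent manifold of any dimension, the same rate holds with a constant $\Gs$ that does not involve the rank (Theorem~\ref{th:sm}). When $f$ is bounded away from $0$ and $1$, this constant is optimal for each individual graphon, even among estimators that know $f$. Our estimator knows neither $f$ nor the manifold.

Third, in dense graphs with $f$ bounded away from $0$ and $1$, neither the estimator of \cite{FMLW} nor the spectral estimator does better than $\Gl$. Within the assumptions of \cite{FMLW}, the ratio $\Gl/\Gs$ can be at least of order $\sqrt r$ (Section~\ref{sec:comp}).

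\textbf{Literature review.} At finite rank, bounds of the order in \cite{FMLW} also follow from row-wise eigenvector perturbation theory, which covers sparse graphs and repeated eigenvalues \cite{AFWZ,Xie}. Yan and Levin \cite{YL} give minimax lower bounds on row-wise rates. Xie and Xu \cite{XX} construct a one-step estimator whose rows are asymptotically efficient, and $\Gl$ is built from the same Fisher information. Chang and Cape \cite{CC} derive extreme value limits for singular subspaces in matrix denoising. The new content of Theorem~\ref{th:lin} is therefore the constant and its optimality among all estimators.

At infinite rank, neighborhood smoothing \cite{ZLZ} has a variant that is consistent in the maximum norm \cite{EBW}. Tang and Cape \cite{TC} prove entrywise bounds for spectral truncation that depend on the spectrum of the kernel. Errors of order $\sqrt{\log n/n}$ are known in one latent dimension under shape constraints: in root mean square for monotone degrees \cite{CA}, and uniformly over latent positions for affinities that decrease with distance \cite{GIV}. The manifold structure of graph embeddings is studied in \cite{RD,TP}. To our knowledge, neither the rate of Theorem~\ref{th:sm} in this generality nor its constant was known.

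Our method borrows several ideas. We cluster nodes in a similarity metric of the kind introduced by Lov\'asz and Szegedy \cite{LS}, and then use degree profiles as Abbe and Sandon \cite{AS} do for block models. Local polynomial regression on an unknown manifold goes back to Bickel and Li \cite{BL}. The link between sharp sup-norm constants and optimal recovery, which motivates our midpoint rule, is due to Donoho \cite{Don}.

\textbf{Structure.} Section~\ref{sec:model} defines the models and the constants. Section~\ref{sec:method} gives the estimator and the theorems, Section~\ref{sec:comp} compares estimators, and Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs, followed by the technical lemmas.

\textbf{Notations.} We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ may depend on the model but not on $n$. The abbreviation whp means with probability tending to one. An estimator is any sequence of possibly randomized functions of the graph.

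\section{Low-rank and Smooth Models}\label{sec:model}

Let $X_1,\dots,X_n$ be i.i.d.\ from a law $\mu$ with compact support $S$ in a Euclidean space. Let $F:S^2\to[0,1]$ be symmetric and continuous. Given the $X_i$, the symmetric adjacency matrix $A$ has zero diagonal and independent entries
\[
A_{ij}\sim\mathrm{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho F(X_i,X_j),\qquad i<j.
\]
Writing $X_i=G(U_i)$ gives the graphon $f(u,v)=F(G(u),G(v))$. The scale $\rho=\rho_n\in(0,1]$ is known, and $\rho=1$ in \cite[Theorem 3.6]{FMLW}. Throughout, $\rho\to\rho_0\in[0,1]$ and $\Delta=n\rho$ satisfies $\Delta/\log n\to\infty$. Put
\[
\eps=\sqrt{\frac{2\log n}{\Delta}},\qquad
\cL(\hat P)=\frac{\max_{i\ne j}|\hat p_{ij}-p_{ij}|}{\rho\eps}
=\frac{\max_{i\ne j}|\hat p_{ij}-p_{ij}|}{\sqrt{2\rho\log n/n}}.
\]
We consider two models. In each, $F$ is differentiable on a manifold $\cM\supset S$. For $h$ in the tangent space $T_x$, we write $\partial_hF(x,z)$ for the derivative in the first argument.

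In the \emph{low-rank model}, $f(u,v)=G(u)^\top\Lambda G(v)$, where $G=(G_1,\dots,G_r)^\top$ is orthonormal in $L^2[0,1]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ is invertible. We take $F(x,z)=x^\top\Lambda z$ and $\cM=\R^r$. The eigenvalue equation gives $|G_s|\le1/|\lambda_s|$ almost everywhere, so $S$ is compact. Every nonzero graphon of finite rank is included.

The \emph{smooth model} puts no restriction on the rank.

\begin{assumption}\label{ass}
For some integer $k\ge2$:
(i) $\cM$ is a finite union of embedded $C^k$ submanifolds of dimensions less than $k$, at positive distance from each other, and $F$ extends to a symmetric $C^k$ function on $\cM^2$;
(ii) for $x\in S$ and $0<s\le1$, the ball of radius $s$ about $x$ has $\mu$-measure between $cs^{d}$ and $Cs^{d}$, where $d=\dim T_x$;
(iii) distinct $x\in S$ give distinct functions $F(x,\cdot)$ on $S$, and $\partial_hF(x,\cdot)\not\equiv0$ on $S$ for $x\in S$ and $0\ne h\in T_x$.
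\end{assumption}

Condition (ii) allows $S$ to have a boundary and corners. It implies that $\mu$ has a bounded density on $\cM$. Condition (iii) says that the connections of a node identify its position, globally and to first order. Block models are the case of dimension zero.

In either model, let $\nu(p)=p(1-\rho_0p)$ and define the Fisher norm on $T_x$ by
\[
\|h\|_{x,\kappa}^2=\int\frac{(\partial_hF(x,z))^2}{\nu(F(x,z))+\kappa}\,d\mu(z)\quad(0<\kappa\le1),
\qquad \|h\|_x=\lim_{\kappa\downarrow0}\|h\|_{x,\kappa}\in[0,\infty].
\]
The constant that governs the maximum error is
\begin{equation}\label{eq:Gamma}
\Gamma=\max\big\{\partial_hF(x,x')+\partial_{h'}F(x',x):\ x,x'\in S,\ \|h\|_x\le1,\ \|h'\|_{x'}\le1\big\}.
\end{equation}
We call it $\Gl(f)$ in the low-rank model and $\Gs(f)$ in the smooth model. Define $\Gamma_\kappa$ in the same way from the norms $\|\cdot\|_{x,\kappa}$. Since $\|h\|_{x,\kappa}\ge c|h|$, the constraint sets are compact, and they decrease to the one in \eqref{eq:Gamma}. Hence the maximum is attained, and $\Gamma_\kappa\downarrow\Gamma$ as $\kappa\downarrow0$.

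\section{Methodology and Theory}\label{sec:method}

\subsection{Estimation from Degree Profiles}

We partition most nodes into a slowly growing number $K$ of cells. The \emph{profile} $Y_i\in\R^K$ of node $i$ lists its edge densities to the cells. We call a point $y$ near $Y_i$ a candidate if a weighted combination of reference nodes reproduces it. This requirement discards the directions in which a true profile cannot move. The same weights estimate the connection probability between two candidates.

For $n$ large, set
\[
t=\big\lfloor\log\min\{\log n,\Delta/\log n\}\big\rfloor,\qquad m=\lfloor n/t\rfloor,\qquad \tau=\eps/t^2 .
\]
Given a set $V_1$ of reference nodes, weights for $y$ are a solution $(w_l)_{l\in N(y)}$ of
\begin{equation}\label{eq:w}
|w_l|\le\frac t{|N(y)|},\qquad \Big|\sum_{l\in N(y)}w_l\,q(Y_l)-q(y)\Big|\le\tau\quad\text{for all }q\in\mathcal Q .
\end{equation}
In the \emph{linear mode}, $N(y)=V_1$ and $\mathcal Q$ consists of the $K$ coordinate functions. In the \emph{local mode},
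\[
N(y)=\{l\in V_1:|Y_l-y|_\infty\le b\},\qquad b=\eps^{2/(2k-1)},
\]
and $\mathcal Q$ consists of all monomials of degree at most $k-1$, including $1$. We write $w(y)$ for the solution of least Euclidean norm, when a solution exists.

\begin{algorithm}[htbp]
\caption{Estimation of $\{p_{ij}\}$.}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $\rho$, the mode, and $k$ in the local mode.
\State Split the nodes into fixed sets $V_0,V_1$ of size $m$ and the remainder $V_2$.
\State Let $B$ be a best rank-$t$ approximation of $A_{V_0,V_0}/(m\rho)$. For $l\in V_2$, put $Z_l=BA_{V_0,l}/(\rho\sqrt m)$.
\State Call the first $t$ nodes of $V_2$ landmarks. Assign each $l\in V_2$ to a landmark nearest to it in $Z$. Keep the resulting cells $I_1,\dots,I_K$ that have at least $n/t^2$ nodes, and put $\pi_a=|I_a|/n$.
\State For $i\notin V_0$, define
\[
Y_{ia}=\frac1{\rho|I_a|}\sum_{l\in I_a}A_{il},\qquad \hat\nu_{ia}=\min\{1,Y_{ia}(1-\rho Y_{ia})\},\qquad |y|_i^2=\sum_a\frac{\pi_ay_a^2}{\hat\nu_{ia}+1/t}.
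\]
\State Let $\cC_i$ be the set of $y\in(\tau/t)\mathbb Z^K$ such that $|y-Y_i|_i\le(1+4/t)\eps$ and \eqref{eq:w} is solvable.
\State Put $\hat F(y,y')=\rho^{-1}\sum_{l,l'}w_l(y)w_{l'}(y')A_{ll'}$. For distinct $i,j\notin V_0$, set
\[
\hat p_{ij}=\frac\rho2\Big(\max_{\cC_i\times\cC_j}\hat F+\min_{\cC_i\times\cC_j}\hat F\Big),
\]
or $\hat p_{ij}=0$ if either set is empty.
\State Run Lines 1--6 with three disjoint choices of $V_0$. For each pair, output the estimate from the first run in which $V_0$ contains neither node.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Since $K\le t\le\log\log n$, Line 5 examines at most $(5t^4)^t=n^{o(1)}$ points per node. Each requires one convex quadratic program, so Algorithm~\ref{alg} runs in polynomial time.
\end{remark}

\subsection{$r<\infty$: Low-rank Modeling}

Let $\mathcal N_\gamma(f)$ be the set of rank-$r$ graphons $g$ such that $|g(u,v)-f(\psi(u),\psi(v))|\le\gamma$ almost everywhere, for some measure-preserving $\psi$.

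\begin{theorem}\label{th:lin}
Let $f$ be any graphon of finite rank $r\ge1$, and let $\hat P$ be the output of Algorithm~\ref{alg} in the linear mode.
\begin{enumerate}
\item[(i)] $\cL(\hat P)\le\Gl(f)+o_p(1)$. Moreover, for every $\beta>0$ there is $\gamma>0$ such that
\[
\sup_{g\in\mathcal N_\gamma(f)}\PP_g\big(\cL(\hat P)>\Gl(f)+\beta\big)\to0 .
\]
\item[(ii)] For all $\beta,\gamma>0$ there is $g\in\mathcal N_\gamma(f)$ such that every estimator $\tilde P$ satisfies
\[
\PP_g\big(\cL(\tilde P)\ge\Gl(f)-\beta\big)\to1 .
\]
\end{enumerate}
\end{theorem}

The rank need not be known. Eigenvalues may coincide, eigenfunctions may integrate to zero, and $f$ may be discontinuous or take the values $0$ and $1$.

\begin{remark}
The theorem of \cite{FMLW} also estimates the eigenvalues at rate $n^{-1/2}$. This part needs no extra conditions either, by a standard argument. Weyl's inequality, the bound \eqref{eq:LR} below and $n^{-1}\sum_iX_iX_i^\top=I+O_p(n^{-1/2})$ show that the $r$ eigenvalues of $A/\Delta$ of largest modulus, suitably ordered, are within $O_p(\Delta^{-1/2})$ of $\lambda_1,\dots,\lambda_r$.
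\end{remark}

\subsection{$r\le\infty$: Smooth Modeling}

\begin{theorem}\label{th:sm}
Suppose Assumption~\ref{ass} holds, and let $\hat P$ be the output of Algorithm~\ref{alg} in the local mode.
\begin{enumerate}
\item[(i)] $\cL(\hat P)\le\Gs(f)+o_p(1)$.
\item[(ii)] If $0<F<1$ on $S^2$, then every estimator $\tilde P$, even one that depends on $F$ and $\mu$, satisfies $\cL(\tilde P)\ge\Gs(f)-o_p(1)$. In particular, $\cL(\hat P)\to\Gs(f)$ in probability.
\end{enumerate}
\end{theorem}

To first order, then, nothing is lost by not knowing the graphon. Taking $S=[0,1]$, $\cM=\R$ and $k=2$ makes the constant explicit.

\begin{corollary}\label{cor}
Let $f:[0,1]^2\to(0,1)$ be a $C^2$ graphon whose rows $f(u,\cdot)$ are distinct. Suppose that
\[
I(u)=\int_0^1\frac{(\partial_1f(u,v))^2}{\nu(f(u,v))}\,dv>0\qquad\text{for all }u\in[0,1].
\]
Then the local mode with $k=2$ satisfies
\[
\frac{\max_{i\ne j}|\hat p_{ij}-p_{ij}|}{\sqrt{2\rho\log n/n}}\ \overset{p}{\longrightarrow}\ \max_{u,v}\left\{\frac{|\partial_1f(u,v)|}{\sqrt{I(u)}}+\frac{|\partial_1f(v,u)|}{\sqrt{I(v)}}\right\},
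\]
and no estimator attains a smaller constant.
\end{corollary}

No monotonicity is required. For example, the corollary covers $f(u,v)=\frac12e^{-(u-v)^2}$, which has infinite rank and a non-monotone degree function.

\section{Comparisons}\label{sec:comp}

The next result shows that the gain comes from the estimator and not only from a tighter analysis.

\begin{proposition}\label{pr:comp}
In the low-rank model, let $\rho=1$ and $0<F<1$ on $S^2$. The best rank-$r$ approximation $\tilde P$ of $A$ satisfies $\cL(\tilde P)\ge\Gl(f)-o_p(1)$. So does the estimator of \cite[Theorem 3.6]{FMLW}, under the assumptions of that theorem.
\end{proposition}

Let $\nu_*=\min_{S^2}\nu(F)$. Since $\int|x|^2d\mu=r$, some $x\in S$ has $|x|\ge\sqrt r$. Taking $x'=x$ and $h=h'=\sqrt{\nu_*}\,\Lambda^{-1}x/|x|$ in \eqref{eq:Gamma} gives $\Gl\ge2\sqrt{r\nu_*}$.

The constant $\Gs$ need not grow with $r$. Let $\rho=1$ and
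\[
f(u,v)=\frac{(1+u)(1+v)}9+\sum_{s=2}^r\lambda_sG_s(u)G_s(v).
\]
Here the $G_s$ are orthonormal polynomials, orthogonal to $1+u$ and with nonzero integrals, and the $\lambda_s$ are small, positive and distinct. This graphon satisfies the assumptions of \cite{FMLW} and of Corollary~\ref{cor}. The first term alone has $\nu_*=8/81$, $|\partial_1f|\le2/9$ and $I(u)\ge28/243$. Hence, for small enough $\lambda_s$,
\[
\Gs(f)\le1.4,\qquad \Gl(f)\ge0.6\sqrt r .
\]

\section{Discussion}\label{sec:disc}

The maximum error is determined by how well single nodes can be located, as measured by \eqref{eq:Gamma}. Finite rank and smoothness are two separate ways to make the rest of the problem negligible.

The results are asymptotic. The parameter $t$ grows very slowly, and we make no claim about performance at moderate $n$. Unlike \cite{FMLW}, we do not produce a low-rank factorization or an estimate of $f$ as a function on $[0,1]^2$. We leave open the exact constant when the rank grows with $n$ without smoothness, and the optimal error for smooth graphons of infinite rank that violate Assumption~\ref{ass}(iii).

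\appendix
\section{Proofs}

Define the profile map $\varphi:\cM\to\R^K$, a norm on $\R^K$, and a noise level by
\[
\varphi_a(x)=\frac1{|I_a|}\sum_{l\in I_a}F(x,X_l),\qquad |y|_\pi^2=\sum_a\pi_ay_a^2,\qquad \delta=\frac{2t^2}{\sqrt\Delta}.
\]
Then $|y|_\pi\le|y|_\infty\le t|y|_\pi$ and $|y|_\pi/\sqrt2\le|y|_i\le\sqrt t\,|y|_\pi$. All $C^k$ norms are taken in a fixed finite atlas of a compact neighborhood of $S$ in $\cM$. The $\varphi_a$ have uniformly bounded $C^k$ norms in the smooth model and are linear in the low-rank model.

A sequence is \emph{negligible} if it is $O(t^{-s})$ for every $s$. By the choice of $t$ and $b$, the sequences
\[
\eps,\qquad \delta/\eps,\qquad b,\qquad \eps/b,\qquad b^k/\eps
\]
are negligible. We also write
\[
\cT g(x)=\int F(x,z)g(z)\,d\mu(z),\qquad W_i(g)=\frac1\Delta\sum_{l\ne i}(A_{il}-p_{il})g(X_l).
\]
We use the law of large numbers uniformly over bounded equicontinuous families on $S$, as the Arzel\`a--Ascoli theorem permits. We also use \cite[Theorem 5.2]{LR}: if $A'$ is the adjacency matrix of a graph on $m$ nodes with independent edges of probability at most $\rho$, and $m\rho\ge\log m$, then
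\begin{equation}\label{eq:LR}
\|A'-\mathbb EA'\|\le C\sqrt{m\rho}\quad\text{with probability at least }1-1/m .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{th:lin}(i) and \ref{th:sm}(i)]
It suffices to treat one of the three runs. Fix $\kappa\in(0,1]$. All estimates below hold whp, uniformly over nodes outside $V_0$ and over their candidates.

\textbf{Step 1: the candidates.} By Lemma~\ref{lem:conc}, every $y\in\cC_i$ has $|y-\varphi(X_i)|_\pi\le4\eps$. Lemma~\ref{lem:w}(c) therefore attaches to it a tangent vector $h_i(y)$ of length $O(\eps)$. Let $y_i^*$ be a grid point nearest to $\varphi(X_i)$. Then $|y_i^*-\varphi(X_i)|_i\le\eps/t$, so Lemmas~\ref{lem:conc} and \ref{lem:w}(b) give $y_i^*\in\cC_i$. By \eqref{eq:inj} and \eqref{eq:c1}, $|h_i(y_i^*)|\le C\tau$.

\textbf{Step 2: the values of $\hat F$.} Condition on the latent positions and on all edges that do not lie inside $V_1$. This fixes the candidates and their weights. Let $y\in\cC_i$ and $y'\in\cC_j$ have weights $w,w'$ and tangent vectors $h,h'$. Both $N(y)$ and $N(y')$ have at least $N=n^{1/2+c}$ elements.

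The centered version of $\hat F(y,y')$ is a sum of independent terms bounded by $2t^2/(\rho N^2)$, and its variance is at most $2t^4/(\rho N^2)$. Since $\rho N^2=\Delta n^{2c}$, Bernstein's inequality shows that it is $o(\eps)$ for all $n^{2+o(1)}$ pairs of candidates at once. The missing diagonal contributes at most $t^2/N=o(\eps)$ to the mean. Apply \eqref{eq:c2} to $w$, and then \eqref{eq:c2} and \eqref{eq:c3} to $w'$. As $\sum_l|w'_l|\le t$ and $t\tau=o(\eps)$, we get
\begin{align}
\hat F(y,y')&=\sum_{l}w'_{l}\big[F(X_i,X_{l})+\partial_hF(X_i,X_{l})\big]+o(\eps)\notag\\
&=F(X_i,X_j)+\partial_hF(X_i,X_j)+\partial_{h'}F(X_j,X_i)+o(\eps).\label{eq:exp}
\end{align}
In particular, $\hat F(y_i^*,y_j^*)=F(X_i,X_j)+o(\eps)$.

\textbf{Step 3: the range of $\hat F$.} Let $y,\tilde y\in\cC_i$. For large $n$ we have $1/t\le\kappa$, so
\[
\sum_a\frac{\pi_a(y_a-\tilde y_a)^2}{\hat\nu_{ia}+\kappa}\le|y-\tilde y|_i^2\le(4+o(1))\eps^2 .
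\]
Lemma~\ref{lem:conc} gives $\hat\nu_{ia}=\nu(\varphi_a(X_i))+o(1)$. Together with \eqref{eq:c1} and \eqref{eq:info}, this yields
\[
\|h_i(y)-h_i(\tilde y)\|_{X_i,\kappa}\le(2+o(1))\eps .
\]
By \eqref{eq:exp}, the values of $\hat F$ on $\cC_i\times\cC_j$ span an interval of length at most $(2\Gamma_\kappa+o(1))\eps$. This interval contains $\hat F(y_i^*,y_j^*)$, so its midpoint is within $(\Gamma_\kappa+o(1))\eps$ of $F(X_i,X_j)$. Thus
\begin{equation}\label{eq:upper}
\cL(\hat P)\le\Gamma_\kappa+o_p(1).
\end{equation}
Letting $\kappa\downarrow0$ proves both bounds for fixed $f$.

\textbf{Step 4: local uniformity at finite rank.} In the linear mode, all constants and error terms in Lemmas~\ref{lem:cell}--\ref{lem:w} depend on the graphon only through $r$ and a lower bound on $\min_s|\lambda_s|$. By Weyl's inequality, \eqref{eq:upper} holds with $\Gamma_\kappa(g)$ uniformly over $g\in\mathcal N_\gamma(f)$ when $\gamma$ is small.

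Relabeling does not change $\mu$, so take $\psi$ to be the identity. By the Davis--Kahan theorem, $g(u,v)=G'(u)^\top\Lambda'G'(v)$ with $G'$ orthonormal, $\Lambda'$ symmetric, and $\|G'-G\|_{L^2}+\|\Lambda'-\Lambda\|\le C\gamma$. The identity $G'(u)=\Lambda'^{-1}\int g(u,v)G'(v)\,dv$ then gives $\|G'-G\|_{L^\infty}\le C\gamma$. Since $\Gamma_\kappa$ does not depend on the basis, $\Gamma_\kappa(g)\le\Gamma_\kappa(f)+C_\kappa\gamma$. Choose first $\kappa$ and then $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sm}(ii)]
We use only that $F$ is $C^1$, that $0<F<1$ on $S^2$, and that $\mu$ has a density on $\cM$. The bounds below do not depend on the estimator, so we may condition on its random seed. Take $x,x',h,h'$ as in \eqref{eq:Gamma} with $\|h\|_x<1$ and $\|h'\|_{x'}<1$, and let
\[
0<\eta<\partial_hF(x,x')+\partial_{h'}F(x',x).
\]
It suffices to prove that $\PP(\cL(\tilde P)\le\eta)\to0$. By symmetry we may assume $h\ne0$.

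\textbf{Step 1: two shifts.} Work in a chart centered at $x$, with a version $g$ of the density that vanishes off $S$. Let $\theta_1$ be translation by $2\eps h$ in this chart. For each $s>0$ there is $L$ such that $\{u:|u|\le s,\ 1/L\le g(u)\le L\}$ has positive measure. Translation is continuous in $L^1$, so the part of this set that $\theta_1$ maps into the set has measure bounded below for large $n$.

Letting $s\to0$ slowly gives sets $\Omega_1\subset S$, depending on $n$ and shrinking to $x$, with the following properties: $\mu(\Omega_1)\ge1/\log n$, $\theta_1\Omega_1\subset S$, and the image of $\mu|_{\Omega_1}$ under $\theta_1$ is at most $H\mu$, where $H=\log n$. Construct $\Omega_2,\theta_2$ from $x',h'$ in the same way, with $\theta_2$ the identity if $h'=0$. For large $n$,
\begin{equation}\label{eq:sep}
F(\theta_1z,\theta_2z')-F(z,z')>2\eta\eps\qquad(z\in\Omega_1,\ z'\in\Omega_2).
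\end{equation}

\textbf{Step 2: nodes whose edges favor the shift.} For $X_i\in\Omega_1$, let $X^i$ be the configuration $X=(X_1,\dots,X_n)$ with $X_i$ replaced by $\theta_1X_i$. Let $R_i$ be the ratio of the likelihood of $A$ under $X^i$ to that under $X$. With $p'_{il}=\rho F(\theta_1X_i,X_l)$,
\[
\log R_i=\sum_{l\ne i}(A_{il}-p_{il})\log\frac{p'_{il}(1-p_{il})}{p_{il}(1-p'_{il})}-\sum_{l\ne i}\mathrm{KL}(p_{il},p'_{il}),
\]
where KL is the Bernoulli Kullback--Leibler divergence. By Taylor's formula, the logarithm in the first sum is $2\eps(\omega(X_l)+o(1))$ uniformly, where $\omega=\partial_hF(x,\cdot)/\nu(F(x,\cdot))$. The second sum is $2\eps^2\Delta(\|h\|_x^2+o_p(1))$.

Choose $\|h\|_x^2<s<\|h\|_x$. Lemma~\ref{lem:ext}, with $\sigma=\|h\|_x$, gives whp at least two nodes in $\Omega_1$ with
\[
\log R_i\ge4\big(s-\|h\|_x^2-o(1)\big)\log n .
\]
If $h'\ne0$, the same argument applies to $\theta_2$. Write $X^j,R_j$ for that shift, and $X^{ij},R_{ij}$ for both shifts together. Only the pair $\{i,j\}$ is affected by both, so $R_{ij}=(1+O(\eps))R_iR_j$. Hence whp there are $i\ne j$ with
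\begin{equation}\label{eq:good}
X_i\in\Omega_1,\qquad X_j\in\Omega_2,\qquad \min(R_i,R_j,R_{ij})\ge n^c .
\end{equation}

\textbf{Step 3: change of measure.} Let $D(X,A)$ be the set of pairs $\{l,l'\}$ with $|\tilde p_{ll'}(A)/\rho-F(X_l,X_{l'})|>\eta\eps$. Let $E_i$ be the event that $D$ is nonempty and all its pairs contain $i$. Let $E_{ij}$ be the event that $D=\{\{i,j\}\}$.

Suppose that $D(X,A)=\emptyset$ and \eqref{eq:good} holds. If $D(X^i,A)\ne\emptyset$, then $(X^i,A)\in E_i$, and likewise for $j$. If both sets are empty, then $(X^{ij},A)\in E_{ij}$. Indeed, $\{i,j\}\in D(X^{ij},A)$ by \eqref{eq:sep}, and every other pair has the same probability under $X^{ij}$ as under $X^i$ or $X^j$.

Bounding the likelihood under $X$ by $n^{-c}$ times that under $X^i$, and changing variables by $\theta_1$, gives
\[
\PP\big(X_i\in\Omega_1,\ R_i\ge n^c,\ (X^i,A)\in E_i\big)\le Hn^{-c}\,\PP(E_i).
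\]
The other two cases are bounded by $Hn^{-c}\PP(E_j)$ and $H^2n^{-c}\PP(E_{ij})$. Any outcome lies in $E_i$ for at most two nodes, and in $E_{ij}$ for at most two ordered pairs. Summing over nodes and pairs gives
\[
\PP\big(\cL(\tilde P)\le\eta\big)\le o(1)+(4H+2H^2)n^{-c}\to0 .
\]
If $h'=0$, take any $j\ne i$ with $X_j\in\Omega_2$. Then \eqref{eq:sep} forces the first case, which uses only $R_i\ge n^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}(ii)]
Let $\bar x=\int z\,d\mu$. For small $\alpha>0$ put $z_\alpha=(1-2\alpha)z+\alpha\bar x$, a convex combination of $z$, $\bar x$ and $0$. For $z,z'\in S$,
\[
0<\alpha^2F(\bar x,\bar x)\le F(z_\alpha,z'_\alpha)\le(1-\alpha)^2 .
\]
Let $\mu'$ be the law of $z_\alpha+\alpha'\xi$, where $z\sim\mu$ and $\xi$ is independent and uniform on the unit ball. For small $\alpha$ and then small $\alpha'>0$, the pair $(F,\mu')$ defines a graphon $g\in\mathcal N_\gamma(f)$ that is bounded away from $0$ and $1$. As $\mu'$ has a density on $\R^r$, the preceding proof gives $\cL(\tilde P)\ge\Gl(g)-o_p(1)$ under $g$.

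It remains to bound $\Gl(g)$ from below. Let $x,x',h,h'$ attain $\Gl(f)$. Since $\nu$ is concave and nonnegative on $[0,1]$, the function
\[
Q(z)=\frac{F(h,z)^2}{\nu(F(x,z))+\kappa}
\]
is convex on the convex hull of $S\cup\{0\}$, and $Q(0)=0$. Jensen's inequality gives $\int Q(z_\alpha)\,d\mu\le\int Q\,d\mu\le1$. Concavity also gives $\nu(F(x_\alpha,z_\alpha))\ge(1-2\alpha)\nu(F(x,z_\alpha))$. Letting $\kappa\downarrow0$, we find
\[
\int\frac{F(h,z_\alpha)^2}{\nu(F(x_\alpha,z_\alpha))}\,d\mu(z)\le\frac1{1-2\alpha}.
\]
So for small $\alpha'$, the vector $(1-2\alpha)h$ has Fisher norm at most one under $\mu'$ at the support point $x_\alpha$. The same holds for $h'$ at $x'_\alpha$. Therefore
\[
\Gl(g)\ge(1-2\alpha)\big(F(h,x'_\alpha)+F(h',x_\alpha)\big),
\]
and the right side tends to $\Gl(f)$ as $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:comp}]
Let $g$ be continuous on $S$, and let $u\in\R^n$, possibly depending on $A$, satisfy $\sum_l(u_l-g(X_l))^2=O_p(1)$. The Cauchy--Schwarz inequality and the finite rank of $F$ give, uniformly in $i$,
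\begin{equation}\label{eq:lin}
(Au)_i/n=\cT g(X_i)+W_i(g)+O_p(n^{-1/2}).
\end{equation}
Also $\sum_iW_i(g)^2=O_p(1)$ and $\max_i|W_i(g)|=O_p(\eps)$.

We claim that both estimators have the form $\tilde p_{ij}=\tilde X_i^\top\tilde\Lambda\tilde X_j$, with $\tilde\Lambda=\Lambda+O_p(n^{-1/2})$ and
\[
\tilde X_i=X_i+J^{-1}W_i(g)+O_p(n^{-1/2}),\qquad J=\int g(z)z^\top\Lambda\,d\mu(z),
\]
for some continuous $g:S\to\R^r$ with $J$ invertible.

For the spectral estimator, \eqref{eq:LR} and the Davis--Kahan theorem give a scaled and rotated eigenvector matrix $\tilde X$ with $\sum_i|\tilde X_i-X_i|^2=O_p(1)$. The matrix $\tilde\Lambda=\tilde X^\top A\tilde X/n^2$ is as required, and $\tilde X=A\tilde X\tilde\Lambda^{-1}/n$. Now apply \eqref{eq:lin} with $g(z)=z$.

For the estimator of \cite{FMLW}, take $g=(1,\cT1,\dots,\cT^{r-1}1)^\top$. Walks with a repeated node change the normalized path counts by $O(1/n)$. Iterating \eqref{eq:lin}, the vector of these counts at node $i$ is $JX_i+W_i(g)+O_p(n^{-1/2})$, where $J_{as}=\lambda_s^a\int G_s$. Their algorithm applies the inverse of an estimate of $J$. This estimate and $\tilde\Lambda$ have error $O_p(n^{-1/2})$, by Step 1 of their proof. Their standardization multiplies each coordinate by $1+O_p(n^{-1/2})$, and their clipping is inactive whp. This proves the claim.

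Put $\omega_x(z)=x^\top\Lambda J^{-1}g(z)$. Then, uniformly,
\[
\tilde p_{ij}-p_{ij}=W_i(\omega_{X_j})+W_j(\omega_{X_i})+o_p(\eps).
\]
Let $x,x',h,h'$ attain $\Gl$. Since $\int\omega_{x'}(z)z\,d\mu=x'$, the Cauchy--Schwarz inequality gives
\[
F(h,x')=\int\omega_{x'}F(h,\cdot)\,d\mu\le\Big(\int\omega_{x'}^2\,\nu(F(x,\cdot))\,d\mu\Big)^{1/2},
\]
and similarly for $F(h',x)$. For each $\beta>0$, Lemma~\ref{lem:ext} gives whp distinct nodes $i,j$ with $X_i=x+o(1)$, $X_j=x'+o(1)$ and $W_i(\omega_{x'})+W_j(\omega_x)\ge(\Gl-\beta)\eps$. Replacing $x',x$ by $X_j,X_i$ changes this sum by $o_p(\eps)$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:cell}
For fixed $\kappa\in(0,1]$, uniformly over $x\in S$ and unit vectors $h\in T_x$,
\begin{equation}\label{eq:info}
\sum_a\frac{\pi_a(\partial_h\varphi_a(x))^2}{\nu(\varphi_a(x))+\kappa}=\|h\|_{x,\kappa}^2+o_p(1).
\end{equation}
Moreover, whp, for all $x,x'\in S$ and $h\in T_x$,
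\begin{equation}\label{eq:inj}
|\partial_h\varphi(x)|_\pi\ge c|h|,\qquad |\varphi(x)-\varphi(x')|_\pi\ge c|x-x'| .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_0=(F(X_j,X_l)/m)_{j,l\in V_0}$. As $\|B_0\|_F\le1$, its $(t+1)$-th singular value is at most $t^{-1/2}$. Since $m\rho\gg\log n$, \eqref{eq:LR} gives $\|B-B_0\|=o_p(1)$.

Condition on the latent positions and the edges inside $V_0$. The mean of $Z_l$ is $Bf_l$, where $f_l=(F(X_j,X_l)/\sqrt m)_{j\in V_0}$ has norm at most one. Its total variance is at most $\|B\|_F^2/(m\rho)\le Ct/(m\rho)$, which is negligible. By Markov's inequality, $|Z_l-B_0f_l|=o_p(1)$ uniformly over all landmarks and all but $o_p(n)$ other nodes of $V_2$. The law of large numbers gives, uniformly,
\[
|B_0(f_l-f_{l'})|=d_F(X_l,X_{l'})+o_p(1),\qquad d_F(x,x')=\big\|\cT\big(F(x,\cdot)-F(x',\cdot)\big)\big\|_{L^2(\mu)} .
\]
Suppose $d_F(x,x')=0$, and put $g=F(x,\cdot)-F(x',\cdot)$. The continuous function $\cT g$ vanishes on $S$, so $\int g^2d\mu=\cT g(x)-\cT g(x')=0$ and $x=x'$. By compactness, $d_F(x,x')\to0$ if and only if $|x-x'|\to0$. In the low-rank model this is explicit, since $d_F(x,x')=|\Lambda^2(x-x')|$.

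Partition $S$ into finitely many sets of diameter at most $s$. Since $p(1-p)^t\le1/t$, the expected mass of the sets containing no landmark is $O_s(1/t)$. As $s$ is arbitrary, all but $o_p(n)$ nodes of $V_2$ lie within latent distance $o_p(1)$ of their assigned landmark. At most $3n/t$ nodes lie outside the retained cells. Therefore, uniformly over any bounded equicontinuous family of functions $g$,
\[
\frac1n\sum_a\sum_{l\in I_a}\Big|g(X_l)-\frac1{|I_a|}\sum_{j\in I_a}g(X_j)\Big|=o_p(1).
\]
Apply this to $F(x,\cdot)$ and $\partial_hF(x,\cdot)$, and use the law of large numbers. We obtain \eqref{eq:info}, and also
\[
|\varphi(x)-\varphi(x')|_\pi=\|F(x,\cdot)-F(x',\cdot)\|_{L^2(\mu)}+o_p(1).
\]
The first bound in \eqref{eq:inj} follows from \eqref{eq:info} with $\kappa=1$. The second follows from the first and Taylor's formula when $|x-x'|$ is below a small constant, and from the last display otherwise.
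\end{proof}

\begin{lemma}\label{lem:conc}
Whp, every $i\notin V_0$ satisfies
\[
|Y_i-\varphi(X_i)|_\infty\le Ct\eps,\qquad |Y_i-\varphi(X_i)|_i\le(1+3/t)\eps .
\]
Consider any family of at most $n$ subsets of $V_1$, each of size at least $\sqrt n$ and determined by the latent positions. Whp, the average of $|Y_l-\varphi(X_l)|_\infty$ over each of them is at most $\delta$.
\end{lemma}

\begin{proof}
Condition on the latent positions and all edges that meet $V_0$. This fixes the cells. Put $\nu_{ia}=\varphi_a(X_i)(1-\rho\varphi_a(X_i))$. The coordinates of $Y_i$ are independent, with means $\varphi_a(X_i)+O(t^2/n)$. By concavity, their variances are at most $\nu_{ia}/(\Delta\pi_a)\le t^2/\Delta$. Bernstein's inequality gives the first bound. It follows that $(\hat\nu_{ia}+1/t)/(\nu_{ia}+1/t)-1$ is uniformly negligible.

Let $\zeta_a=(\pi_a/(\nu_{ia}+1/t))^{1/2}(Y_{ia}-\mathbb EY_{ia})$. For a unit vector $e$, the variable $e^\top\zeta$ has variance at most $1/\Delta$, and is a sum of independent centered terms bounded by $t^{3/2}/\Delta$. Bernstein's inequality gives, for large $n$,
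\[
\PP\big(e^\top\zeta>(1+1/t)\eps\big)\le\exp\Big(-\frac{(1+1/t)^2\log n}{1+t^{3/2}\eps}\Big)\le n^{-1-1/t}.
\]
The unit sphere of $\R^K$ has a $1/t$-net with at most $(3t)^t=o(n^{1/t})$ points. So whp $|\zeta|\le\frac{1+1/t}{1-1/t}\eps$ for all $i$. The corrections to the mean and the denominators are negligible, and the second bound follows.

The variables $\min\{|Y_l-\varphi(X_l)|_\infty,Ct\eps\}$, $l\in V_1$, are independent, with means at most $t^{3/2}/\sqrt\Delta\le\delta/2$. By Hoeffding's inequality, an average of at least $\sqrt n$ of them exceeds $\delta$ with probability at most $\exp(-c\sqrt n/\log n)$. The truncation is inactive whp, and a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:w}
Use the linear mode in the low-rank model and the local mode in the smooth model. Whp, the following hold for all $i\notin V_0$ and all $y$ with $|y-\varphi(X_i)|_\pi\le4\eps$.
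\begin{enumerate}
\item[(a)] $|N(y)|\ge n^{1/2+c}$.
\item[(b)] If $|y-\varphi(X_i)|_\infty\le\tau/t$, then \eqref{eq:w} is solvable.
\item[(c)] For each solution $w$ there is $h\in T_{X_i}$ with $|h|\le C\eps$ such that, uniformly over $x,z\in S$ and unit vectors $e\in T_x$,
\begin{align}
|y-\varphi(X_i)-\partial_h\varphi(X_i)|_\infty&\le C\tau,\label{eq:c1}\\
\textstyle\sum_lw_lF(X_l,z)&=F(X_i,z)+\partial_hF(X_i,z)+O(\tau),\label{eq:c2}\\
\textstyle\sum_lw_l\,\partial_eF(x,X_l)&=\partial_eF(x,X_i)+o(1).\label{eq:c3}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Linear mode.} Part (a) is immediate. By Lemma~\ref{lem:conc}, any weights with $|w_l|\le t/|N(y)|$ satisfy
\begin{equation}\label{eq:noise}
\sum_l|w_l|\,|Y_l-\varphi(X_l)|_\infty\le Ct\delta=o(\tau).
\end{equation}
Let $\Sigma=m^{-1}\sum_{l\in V_1}X_lX_l^\top=I+o_p(1)$. The weights $w_l=X_l^\top\Sigma^{-1}X_i/m$ are $O(1/m)$ and satisfy $\sum_lw_lX_l=X_i$. Since $\varphi$ is linear, \eqref{eq:noise} gives (b).

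For (c), take $h=\sum_lw_lX_l-X_i$. Then \eqref{eq:c1} follows from \eqref{eq:w} and \eqref{eq:noise}, and $|h|\le C\eps$ follows from \eqref{eq:inj}. Linearity gives \eqref{eq:c2} and \eqref{eq:c3}.

\textbf{Local mode, part (a).} Let $d=\dim T_{X_i}$ and $J_i(s)=\{l\in V_1:|X_l-X_i|\le s\}$. We have $t\eps=o(b)$. So \eqref{eq:inj}, the Lipschitz bound on $\varphi$ and Lemma~\ref{lem:conc} give constants $c_1,C_1$ with
\[
J_i(c_1b)\subset N(y)\subset J_i(C_1b).
\]
Since $\eps\ge n^{-1/2}$ and $d\le k-1$, we have $mb^d\ge mn^{-(k-1)/(2k-1)}\ge n^{1/2+2c}$. By Assumption~\ref{ass}(ii) and Chernoff's bound, both $J_i(c_1b)$ and $J_i(C_1b)$ have size of order $mb^d$, whp for all $i$. This proves (a). Applying Lemma~\ref{lem:conc} to the sets $J_i(C_1b)$ gives \eqref{eq:noise} in this mode too.

\textbf{Part (b).} Let $J=J_i(c_1b)\setminus\{i\}$. Write the coordinates of $X_l$, $l\in J$, in a chart centered at $X_i$ as $bu_l$. Given $X_i$ and $J$, the $u_l$ are i.i.d.\ on a fixed bounded subset of $\R^d$, with density at most $C$.

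Let $M(u)$ be the vector of monomials of degree at most $k-1$. A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, the Lebesgue measure of $\{u:|u|\le C,\ |e^\top M(u)|\le s\}$ tends to zero with $s$, uniformly over unit vectors $e$. Hence $\mathbb E\,M(u_l)M(u_l)^\top\succeq cI$. By Hoeffding's inequality, its empirical version $\Sigma$ satisfies $\Sigma\succeq cI/2$, whp for all $i$. When $d=0$ this is trivial, with $M=1$.

Put $w_l=M(u_l)^\top\Sigma^{-1}M(0)/|J|$ on $J$, and $w_l=0$ elsewhere. Then $|w_l|\le C/|N(y)|$ and $\sum_lw_lM(u_l)=M(0)$. Taylor's formula gives $\sum_lw_lg(X_l)=g(X_i)+O(b^k)$ for every $g$ of bounded $C^k$ norm. Apply this to $g=q\circ\varphi$ for $q\in\mathcal Q$. On bounded sets, each $q$ is Lipschitz for $|\cdot|_\infty$ with a constant independent of $K$. Thus \eqref{eq:noise} gives
\[
\Big|\sum_lw_lq(Y_l)-q(y)\Big|\le C(b^k+t\delta+\tau/t)\le\tau .
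\]

\textbf{Part (c).} By \eqref{eq:inj}, the derivative of $\varphi$ at $X_i$ has a linear left inverse $\Pi:\R^K\to T_{X_i}$ with $|\Pi y'|\le C|y'|_\pi\le C|y'|_\infty$. Put $h=\Pi(y-\varphi(X_i))$, so that $|h|\le C\eps$.

The map $\chi(x)=\Pi(\varphi(x)-\varphi(X_i))$ has bounded $C^k$ norm, and its derivative at $X_i$ is the identity. It is therefore a chart on a neighborhood of $X_i$ of fixed radius, and its inverse has bounded $C^k$ norm. Given $g$ of bounded $C^k$ norm, let $Q$ be the Taylor polynomial of $g\circ\chi^{-1}$ at $0$ of degree $k-1$. Define
\[
\tilde Q(y')=Q\big(\Pi(y'-\varphi(X_i))\big).
\]
This is a polynomial on $\R^K$ of degree at most $k-1$. The bound on $\Pi$ shows that the absolute values of its coefficients sum to at most $C$. For $l\in N(y)$ we have $g(X_l)=\tilde Q(\varphi(X_l))+O(b^k)$. By \eqref{eq:noise} and \eqref{eq:w},
\[
\sum_lw_lg(X_l)=\tilde Q(y)+O(\tau+tb^k)=Q(h)+O(\tau)=g(X_i)+\partial_hg(X_i)+O(\tau),
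\]
where the last step uses $\eps^2=o(\tau)$.

Taking $g=F(\cdot,z)$ gives \eqref{eq:c2}. Taking $g=\varphi_a$ gives \eqref{eq:c1}, because $\sum_lw_l\varphi_a(X_l)=y_a+O(\tau)$. Finally, $\partial_eF(x,\cdot)$ is Lipschitz and $\sum_lw_l=1+O(\tau)$, so the error in \eqref{eq:c3} is $O(tb+\tau)$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $x\in S$, let $\omega$ be continuous on $S$, and let $0<s<\sigma$, where $\sigma^2=\int\omega^2\nu(F(x,\cdot))\,d\mu$. Let $\Omega\subset S$ shrink to $x$ as $n\to\infty$, with $\mu(\Omega)\ge1/\log n$. Suppose that deterministic functions $\omega_n$ satisfy $\sup_{z\in\Omega,\,z'\in S}|\omega_n(z,z')-\omega(z')|\to0$. Then whp at least two nodes $i$ have $X_i\in\Omega$ and $W_i(\omega_n(X_i,\cdot))\ge s\eps$.
\end{lemma}

\begin{proof}
We use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT}. It states that if $W$ is a sum of independent centered variables bounded by $a$, with total variance $v^2$, and if $u\to\infty$ with $ua/v\to0$, then $\PP(W\ge uv)\ge\exp(-(1+o(1))u^2/2)$.

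Let $n'=\lfloor n/\log n\rfloor$ and condition on the latent positions. Whp, $n^{1-o(1)}$ of the first $n'$ nodes lie in $\Omega$. For these nodes, consider the part of $W_i$ that sums over $l>n'$. These parts are independent across $i$. Their summands are $O(1/\Delta)$, and their variances are $(\sigma^2+o_p(1))/\Delta$ uniformly.

Fix $s<s'<\sigma$. Since $\log n/\Delta\to0$, each part exceeds $s'\eps$ with probability at least $n^{-s'^2/\sigma^2-o(1)}$. So whp at least two of them do. Select the first two. The selection is independent of the edges among the first $n'$ nodes. The remaining parts of the two sums are therefore centered, with variance $O(n'/(n\Delta))=o(\eps^2)$, and Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
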